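# The Minimum Cost to Erase Information from Markov Sources: Doubly Exponential Leakage and Uncomputability

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Matsuta and Uyematsu determined the minimum cost of overwriting a stored sequence so that the result is independent of a correlated confidential sequence. For memoryless sources, this cost has a single-letter formula and is not reduced by bounded leakage. We determine how far these facts extend to stationary finite Markov sources with positive transition probabilities, for stochastic encoders and additive costs. The weak and the strong independence criteria still give the same cost, but exact independence need not. For every $\delta>0$, we construct a source for which exact independence requires overwriting a fraction at least $1-\delta$ of the symbols. For the same source, at blocklength $n$ and leakage $\exp(-2^{\theta n})$ with $0\le\theta\le1$, the minimum fraction is asymptotically within $\delta$ of $\theta$. The doubly exponential order is best possible for sources with rational transition probabilities. Finally, when the alphabets are part of the input, no algorithm approximates the minimum fraction within any error below $1/2$, under any of the three criteria.

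**Key words:** information erasure, Markov source, perfect privacy, strong independence, uncomputability

## 1. Introduction

Suppose that a device stores a sequence $X^n$ correlated with a confidential sequence $Y^n$. Before the device is discarded, an encoder reads $X^n$ and replaces it with a sequence $\hat X^n$ that should reveal little about $Y^n$. Writing wears out the device, so few symbols should be changed.

Matsuta and Uyematsu [1] introduced this problem and measured the leakage by $I(Y^n;\hat X^n)$. For stationary memoryless sources and additive costs, their results give a simple picture. The asymptotic cost is the same whether the leakage is $o(n)$ (weak independence), bounded (strong independence), or zero at every blocklength (exact independence). It is the value of a single-letter linear program. A rank condition due to Berger and Yeung [2] guarantees that writing one symbol everywhere is optimal. For general sources, [1] gives multi-letter formulas.

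In this paper, we ask how much of this picture survives when $(X_i,Y_i)$ is a stationary finite Markov chain with positive transition probabilities. We consider stochastic encoders and additive costs, and obtain four results.

1. The weak and the strong criteria always give the same cost (Theorem 1).
2. The strong and the exact criteria can be almost as far apart as possible. For one source, the minimum fraction of overwritten symbols passes from nearly $0$ to nearly $1$ only when the leakage becomes doubly exponentially small (Theorem 2).
3. For rational transition probabilities, such a transition cannot occur beyond the doubly exponential scale (Theorem 3).
4. With the alphabets as part of the input, the minimum fraction cannot be approximated better than by always answering $1/2$. It is also undecidable whether repeating one symbol is optimal (Corollary 1).

In our examples, each of the two sequences is i.i.d. and uniform, and the past and the future of the pair are independent across a gap of one symbol. Their alphabets grow with the required accuracy.

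There are several related studies. Amada and Yagi [3] gave single-letter erasure costs for memoryless sources under restrictions on the output distribution. Rassouli and Gündüz [4] studied exact independence for a single pair of random variables by linear programming. Ye et al. [5] studied how to hide the initial state of a Markov chain perfectly, whereas our secret is a whole sequence. Elkouss and Pérez-García [6] proved that the capacity of finite-state channels is uncomputable; as they point out, their channels have long-term memory. Chistikov et al. [7] proved that it is undecidable whether a given labelled Markov chain is differentially private. We know of no earlier separation or uncomputability result for the erasure cost of Markov sources.

We borrow two ideas for the construction. Encoding a computation in local linear constraints is the idea behind history states [8], which are also used to prove that the spectral gap is undecidable [9]. Our positivity proof is the usual induction on ratios of partition functions of a hard-core gas (see [10]). The contribution here is to realize such constraints as independence from a Markov source, and to turn their solution into an encoder that changes almost no symbols.

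Section 2 formulates the problem and treats the weak and the strong criteria. Section 3 treats exact and nearly exact independence. Section 4 contains the longer proofs, and Section 5 concludes.

## 2. Minimum Costs under the Weak and the Strong Independence Criteria

### 2.1 Problem Formulation

All alphabets are finite, and $\log$ is the natural logarithm. We write $X_i^j=(X_i,\dots,X_j)$, $X^n=X_1^n$, $X_J=(X_i)_{i\in J}$ and $\mathbf X=(X_i)_{i\in\mathbb Z}$. Intervals of positions consist of integers. We use Pinsker's inequality in the form $\|P-Q\|_1\le\sqrt{2D(P\|Q)}$.

**Definition 1.** A *positive Markov source* is a stationary Markov chain $S_i=(X_i,Y_i)$, $i\in\mathbb Z$, on $\mathcal X\times\mathcal Y$ whose transition probabilities are all positive. It is *rational* if they are rational.

An *encoder* is a stochastic map from $\mathcal X^n$ to $\hat{\mathcal X}^n$. Its output $\hat X^n$ is conditionally independent of the source given $X^n$. Its *leakage* is $I(Y^n;\hat X^n)$. Its *cost* is $\frac1n\sum_{i=1}^n\mathrm E[c(X_i,\hat X_i)]$, where $c:\mathcal X\times\hat{\mathcal X}\to[0,c_{\max}]$. The *Hamming cost* is the case $\hat{\mathcal X}=\mathcal X$ and $c(x,\hat x)=\mathbf 1\{x\ne\hat x\}$.

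**Definition 2** ([1]). Let $\epsilon\ge0$.

- $C_{\rm a}^*(n,\epsilon)$ is the minimum cost at blocklength $n$ with leakage at most $\epsilon$.
- $C_{\rm a}^*(\epsilon)$ is the infimum of the limit superior of the cost over sequences of encoders with $\limsup_n I(Y^n;\hat X^n)\le\epsilon$.
- $C_{\rm a}(0)$ is the same infimum under the condition $I(Y^n;\hat X^n)=o(n)$.

By [1, Theorem 1], $C_{\rm a}(0)$ equals the quantity $C_{\rm a}(0,R)$ of that paper for every randomness rate $R\ge\log|\hat{\mathcal X}|$. All three costs are at most
$$\Gamma_{\min}\triangleq\min_{\hat x}\mathrm E[c(X_0,\hat x)],$$
which is the cost of repeating the best symbol.

### 2.2 Minimum Average Costs

For memoryless sources, Theorems 3 and 4 and the appendix of [1] give
$$C_{\rm a}(0)=C_{\rm a}^*(\epsilon)=C_{\rm a}^*(n,0)=\min_{\substack{\hat X:\ Y_0-X_0-\hat X,\\ I(Y_0;\hat X)=0}}\mathrm E[c(X_0,\hat X)] \tag{1}$$
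for all $n$ and $\epsilon$. The first equality extends to Markov sources.

**Theorem 1.** For every positive Markov source, every cost function $c$ and every $\epsilon\ge0$,
$$C_{\rm a}(0)=C_{\rm a}^*(\epsilon)=\inf_{\mathbf Z}\mathrm E[c(X_0,Z_0)].$$
The infimum is over $\hat{\mathcal X}$-valued processes $\mathbf Z$ that are jointly stationary with the source, satisfy the Markov chain $\mathbf Y-\mathbf X-\mathbf Z$, and are independent of $\mathbf Y$.

The proof is in Section 4.4. We next show that the remaining equalities in (1) have no such extension.

## 3. Minimum Costs under Exact and Nearly Exact Independence

### 3.1 The Doubly Exponential Scale

Our examples belong to the following class.

**Definition 3.** Let $0<\delta<1$. A rational positive Markov source is *$\delta$-flat* if

- $\mathbf X$ and $\mathbf Y$ are each i.i.d. and uniform, with $|\mathcal X|\ge1/\delta$;
- every transition probability, multiplied by $|\mathcal X||\mathcal Y|$, lies in $[1-\delta,1+\delta]$;
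- $(S_i)_{i\le0}$ is independent of $(S_i)_{i\ge2}$.

For such a source and the Hamming cost, $\Gamma_{\min}=1-1/|\mathcal X|\ge1-\delta$.

**Theorem 2.** For every $\delta\in(0,1)$, there is a $\delta$-flat source such that, for the Hamming cost,
$$C_{\rm a}^*(0)\le\delta,\qquad C_{\rm a}^*(n,0)=\Gamma_{\min}\ge1-\delta\quad\text{for all }n\ge1.$$
Moreover, for every $\theta\in[0,1]$ and $\epsilon_n=\exp(-2^{\theta n})$,
$$\theta-\delta\le\liminf_{n\to\infty}C_{\rm a}^*(n,\epsilon_n)\le\limsup_{n\to\infty}C_{\rm a}^*(n,\epsilon_n)\le\theta+\delta.$$

We prove this in Section 3.2. First, we show that the doubly exponential order cannot be improved. The argument is an explicit error bound of the type introduced by Hoffman [11].

**Theorem 3.** For a rational positive Markov source, let $\Lambda$ be a common denominator of the transition and the stationary probabilities. Then, for every cost function and all $n$ and $\epsilon$,
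$$C_{\rm a}^*(n,\epsilon)\ge C_{\rm a}^*(n,0)-2c_{\max}\sqrt{2\epsilon}\,(2\Lambda^{2n})^{|\mathcal X|^n}.$$
In particular, $C_{\rm a}^*(n,0)-C_{\rm a}^*(n,\exp(-2^{\theta n}))\to0$ whenever $\theta>\log_2|\mathcal X|$.

*Proof.* Let $\Phi$ be the matrix with entries $\Phi(y^n,x^n)=P(x^n,y^n)-P(x^n)P(y^n)$. If $\Phi=0$, no encoder leaks and the claim is trivial. Otherwise, let $\sigma$ be the least nonzero singular value of $\Phi$.

The matrix $\Lambda^{2n}\Phi$ is integral. The product of the squares of its nonzero singular values is, up to sign, a coefficient of the characteristic polynomial of its Gram matrix. Hence this product is a positive integer. There are at most $|\mathcal X|^n$ such values, each at most $2\Lambda^{2n}$. Thus $\sigma\ge(2\Lambda^{2n})^{-|\mathcal X|^n}$.

Take an encoder with leakage at most $\epsilon$, and let $g_z(x^n)$ be its probability of output $z$. Put $e_z=\|\Phi g_z\|_1/\sigma$ and $e=\sum_ze_z$. Pinsker's inequality gives $e\le\sqrt{2\epsilon}/\sigma$.

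Let $\Pi$ be the orthogonal projection onto $\ker\Phi$, which contains the constant vectors. Then $\|g_z-\Pi g_z\|_\infty\le e_z$ and $\sum_z\Pi g_z=1$. Hence
$$g_z'=\frac{\Pi g_z+e_z}{1+e}$$
defines an encoder. It has zero leakage because $\Phi g'_z=0$. Since $g_z'\le g_z+2e_z$, its cost exceeds the original cost by at most $2ec_{\max}$. ∎

### 3.2 Sources That Simulate Turing Machines

A *machine* $\mathsf M$ has a finite state set $Q$, distinct initial and halting states $s_0$ and $s_{\rm h}$, and a finite tape alphabet $\Sigma$ with a blank $\sqcup$. It starts in state $s_0$ on a tape of one blank cell. For each $s\ne s_{\rm h}$ and $a\in\Sigma$, it has one instruction $(s,a)\mapsto(s',a',\sigma')$, which writes $a'$, enters $s'$ and makes the move $\sigma'$. The possible moves are:

- $\mathsf L$: move left;
- $\mathsf R$: move right;
- $\mathsf N$: append a blank cell at the left end and move onto it.

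We require that, during its run, the machine uses $\mathsf N$ only on the leftmost cell and never leaves the tape by $\mathsf L$ or $\mathsf R$. Any Turing machine started on a one-sided blank tape can be effectively put in this form by marking the two end cells.

Put $\ell_0=1$ and $\ell_1=2$. For $t\ge2$, as long as the run lasts, let $\ell_t$ be two plus the number of cells after $t-2$ steps. For $m\ge1$, define
$$\tau(m)\triangleq\min\{t:\ell_t>m\},$$
with $\tau(m)=\infty$ if there is no such $t$. Up to the offset of two, this is the time needed to use more than $m$ cells. We have $\ell_t\le t+1$ and $\tau(m)\ge m$.

**Theorem 4.** From a machine $\mathsf M$ and a rational $\delta\in(0,1)$, one can compute a $\delta$-flat source with the following properties for the Hamming cost. The constant $K\ge1$ depends only on $\mathsf M$ and $\delta$.

(a) If $\mathsf M$ halts, then $C_{\rm a}(0)=C_{\rm a}^*(n,0)=\Gamma_{\min}$ for all $n$.

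(b) If $\mathsf M$ does not halt and $1\le m<n$, then, with the convention $2^{-\infty}=0$,
$$C_{\rm a}^*\big(n,Kn^22^{-\tau(m)}\big)\le\frac mn+\delta.$$

(c) If $1\le m\le n$ and $\tau(m)<\infty$, then for all $\epsilon\ge0$,
$$C_{\rm a}^*(n,\epsilon)\ge\frac mn\Big(\Gamma_{\min}-K^{\tau(m)}\sqrt\epsilon\Big).$$

The proof is in Sections 4.1–4.3. Table 1 lists the consequences. For a machine that does not halt, the middle column follows from (b) with $m=\lceil\sqrt n\rceil$. If the tape stays bounded, the last column follows from (b) with a fixed $m$ such that $\tau(m)=\infty$. If it is unbounded, that column follows from (c) with $m=n$.

**Table 1.** Minimum Hamming costs for the source of Theorem 4.

| Behavior of $\mathsf M$ | $C_{\rm a}(0)=C_{\rm a}^*(\epsilon)$ | $C_{\rm a}^*(n,0)$ |
|---|---|---|
| halts | $\Gamma_{\min}$ | $\Gamma_{\min}$ |
| runs forever on a bounded tape | $\le\delta$ | $\le\delta+O(1/n)$ |
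| runs forever on an unbounded tape | $\le\delta$ | $\Gamma_{\min}$ |

*Proof of Theorem 2.* By decreasing $\delta$, we may assume that it is rational. Let $\mathsf M$ be a binary counter that adds one forever and appends a cell at each overflow. An increment on $m$ cells takes between $1$ and $O(m)$ steps, so $\tau(m)=2^{m+o(m)}$. The first assertion is the last row of Table 1.

If $\theta<\theta'<1$ and $m=\lceil\theta'n\rceil$, then $Kn^22^{-\tau(m)}\le\epsilon_n$ for large $n$. By (b), the limit superior is at most $\theta'+\delta$.

If $0<\theta'<\theta$ and $m=\lceil\theta'n\rceil$, then $K^{\tau(m)}\sqrt{\epsilon_n}\to0$. By (c), the limit inferior is at least $\theta'\Gamma_{\min}\ge\theta'-\delta$.

Now let $\theta'\to\theta$. The upper bound for $\theta=1$ and the lower bound for $\theta=0$ are trivial. ∎

**Corollary 1.** Consider the Hamming cost, and algorithms whose input is the alphabets and the transition matrix of a rational positive Markov source. Fix $\eta<1/2$ and $\epsilon\ge0$. None of
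$$C_{\rm a}(0),\qquad C_{\rm a}^*(\epsilon),\qquad\limsup_{n\to\infty}C_{\rm a}^*(n,0)$$
can be computed within additive error $\eta$. It is also undecidable whether $C_{\rm a}^*(n,0)=\Gamma_{\min}$ for all $n$.

*Proof.* Take a rational $\delta\in(0,1/2-\eta)$. By the middle column of Table 1, approximating either of the first two quantities decides whether $\mathsf M$ halts.

For the other claims, let $\mathsf M'$ simulate $\mathsf M$, append a cell after each simulated step, and move back and forth on two cells forever if $\mathsf M$ halts. Then $\mathsf M'$ never halts, and its tape stays bounded exactly when $\mathsf M$ halts. Apply the last column of Table 1 to $\mathsf M'$. ∎

Thus, for positive Markov sources, the multi-letter formulas of [1] cannot be replaced by any formula that an algorithm can evaluate on all alphabets.

## 4. Proofs of Theorems

The source in Theorem 4 is designed so that independence from $\mathbf Y$ imposes local linear equations on the coefficients of the posterior distribution of $\mathbf X$. Useful information about one symbol $X_i$ is a nonzero coefficient at position $i$. The equations force this coefficient to propagate along the run of $\mathsf M$, shrinking by a constant factor at each step. If the run halts or leaves the block, the last coefficient must vanish, and so must the first.

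### 4.1 Construction and Fundamental Lemmas

**Letters.** Fix an integer $k$, and let $\mu,\nu$ range over $\{1,\dots,k\}$. The alphabet $\mathcal X$ is the disjoint union of

- the *null* letter $0$;
- the *passive* letters, which are the tape symbols $a\in\Sigma$ and the *tags* $[\mu]$;
- the *active* letters, which are the *seeds* $\langle\mu,\nu\rangle$, the *carriers* $\langle\mu\rangle$, and the *heads* $(s,a,\sigma)\in Q\times\Sigma\times\{\mathsf L,\mathsf R,\mathsf N\}$.

Carriers, and heads with $s\ne s_{\rm h}$, are called *live*. Let $\mathcal D$ consist of $0$ and the seeds, and put $q=|\mathcal X|$. Since $|\mathcal D|=k^2+1$ and $q=k^2+O(k)$, we can choose $k$ so that $|\mathcal D|\ge(1-\delta/2)q$ and $q\ge1/\delta$. Put
$$\lambda=\Big(\frac{\delta}{8q}\Big)^2.$$

**Rules.** We use the following rules $u\to v$ on pairs of adjacent letters. Here $b\in\Sigma$ and $\sigma$ are arbitrary.
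$$
\begin{array}{lll}
\text{(R1)}&0\,\langle\mu,\nu\rangle\to\langle\mu\rangle\,[\nu],\\
\text{(R2)}&0\,\langle\mu\rangle\to(s_0,\sqcup,\mathsf N)\,[\mu],\\
\text{(R3)}&0\,(s,a,\sigma)\to(s',\sqcup,\mathsf N)\,a'&\text{if }(s,a)\mapsto(s',a',\mathsf N),\\
\text{(R4)}&b\,(s,a,\sigma)\to(s',b,\mathsf L)\,a'&\text{if }(s,a)\mapsto(s',a',\mathsf L),\\
\text{(R5)}&(s,a,\sigma)\,b\to a'\,(s',b,\mathsf R)&\text{if }(s,a)\mapsto(s',a',\mathsf R).
\end{array}
$$

A *word* is an element of $\mathcal X^{\mathbb Z}$ with finitely many non-null letters. Their positions form its *support*.

Starting from a seed $d=\langle\mu,\nu\rangle$ surrounded by nulls, the rules generate strings $\omega_0(d)=d$, $\omega_1(d)=\langle\mu\rangle[\nu]$, and so on, with a fixed right end. For $t\ge2$, the string $\omega_t(d)$ is the configuration of $\mathsf M$ after $t-2$ steps, followed by $[\mu][\nu]$. Each $\omega_t(d)$ has length $\ell_t$, contains no null, and contains exactly one active letter. For $t\ge1$, the active letter is not the last one.

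**Lemma 1.** Suppose that a word contains $\omega_t(d)$ on an interval and is arbitrary elsewhere. Any application of a rule to the active letter of this string is the step from $\omega_t(d)$ to $\omega_{t+1}(d)$. If it enlarges the interval, the added position held $0$.

*Proof.* The active letter determines which of (R1)–(R5) can be used. By the requirement on the moves of $\mathsf M$, rules (R1)–(R3) are called for only when the active letter is the first letter of the string. These rules need $0$ on its left. Rules (R4) and (R5) are called for only when the neighbor concerned lies inside the string. ∎

**Tests.** Let $\mathbf X$ be i.i.d. and uniform on $\mathcal X$. Put $\chi_0=\chi_0^*=1$, and for $a\ne0$ put
$$\chi_a(x)=\mathbf 1\{x=a\}-\frac1q,\qquad\chi_a^*(x)=q\big(\mathbf 1\{x=a\}-\mathbf 1\{x=0\}\big).$$
For a word $w$, let $\chi_w=\prod_i\chi_{w_i}(X_i)$ and $\chi^*_w=\prod_i\chi^*_{w_i}(X_i)$. A direct calculation for one coordinate gives
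$$\mathrm E[\chi_w\chi^*_{w'}]=\mathbf 1\{w=w'\}. \tag{2}$$

A *target* is a pair of letters of one of two forms:

- a carrier, or a head with $\sigma\in\{\mathsf L,\mathsf N\}$, followed by a passive or null letter;
- a passive or null letter followed by a head with $\sigma=\mathsf R$.

The right side of every rule is a target. Let $\mathcal V$ be the set of targets. At each position $i$, we define *single tests* and *pair tests* by
$$
\begin{aligned}
G_{i,a}&=\chi_a(X_i),&&a\in\mathcal X\setminus\mathcal D,\\
G_{i,v}&=\chi_{v_1}(X_{i-1})\chi_{v_2}(X_i)-\lambda\sum_{u:\,u\to v}\chi_{u_1}(X_{i-1})\chi_{u_2}(X_i),&&v\in\mathcal V.
\end{aligned}
$$
Their *windows* are $\{i\}$ and $\{i-1,i\}$, respectively. The sum has at most $q^2$ terms and may be empty. Every test has mean zero and absolute value at most $2$.

A *test product on* an interval $J$ is a nonempty product of tests at positions in $J$ such that the windows are disjoint, and no single test of a live letter is followed by a test at the next position. Test products have mean zero.

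**The source.** Let $\mathcal A=\{0\}\cup(\mathcal X\setminus\mathcal D)\cup\mathcal V$. Let $\mathbf A$ be i.i.d. and uniform on $\mathcal A$, independent of $\mathbf X$. Position $i$ is *enabled* if

- $A_i\in\mathcal V$ and $A_{i-1}=0$, or
- $A_i\in\mathcal X\setminus\mathcal D$ and $A_{i-1}$ is not a live letter.

Given $(\mathbf X,\mathbf A)$, let $B_i\in\{-1,1\}$ be independent. The mean of $B_i$ is $\frac\delta2G_{i,A_i}$ if $i$ is enabled, and $0$ otherwise. Set $Y_i=(A_i,B_i)$.

**Lemma 2.** This source is $\delta$-flat. For every finite interval $J$, the following hold with $K_0=2|\mathcal A|/\delta$.

(i) $\Pr\{Y_J=y_J\mid\mathbf X\}$ equals $|\mathcal Y|^{-|J|}$ plus a linear combination of test products on $J$.

(ii) For every test product $G$ on $J$, there is a function $\psi$ with $|\psi|\le1$ such that $\mathrm E[\psi(Y_J)\mid\mathbf X]=\kappa G$ for a constant $\kappa\ge K_0^{-|J|-1}$.

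*Proof.* Given $(\mathbf X,\mathbf A)$, the probability that $B_J=\xi_J$ is
$$2^{-|J|}\prod_{i\in J\text{ enabled}}\Big(1+\frac\delta2\xi_iG_{i,A_i}\Big).$$
By the enabling conditions, every nonempty product of the tests appearing here is a test product. Expanding and averaging over $A_{\min J-1}$ gives (i). Taking expectations in (i) shows that $\mathbf Y$ is i.i.d. and uniform.

The law of $S_i$ given the past depends only on $(X_{i-1},A_{i-1})$. It is rational, and its ratio to the uniform law lies in $[1-\delta,1+\delta]$. Moreover, $S_i$ is a function of $(X_{i-1}^i,A_{i-1}^i)$ and independent noise. Hence the source is $\delta$-flat.

For (ii), write $G=\prod_{i\in J'}G_{i,\alpha_i}$ and put $\alpha_i=0$ on $J\setminus J'$. Take
$$\psi=\mathbf 1\{A_J=\alpha_J\}\prod_{i\in J'}B_i.$$
On the event $A_J=\alpha_J$, every position of $J'$ other than $\min J$ is enabled. If $\min J\in J'$, it is enabled at least when $A_{\min J-1}=0$. Hence $\mathrm E[\psi\mid\mathbf X]=\kappa G$ with $\kappa\ge|\mathcal A|^{-|J|-1}(\delta/2)^{|J'|}$. ∎

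### 4.2 Direct Part

We prove Theorem 4(b). Assume that $\mathsf M$ does not halt, and fix $1\le m<n$. Put $\gamma=\delta/2$. For $a\in\mathcal D$ and a seed $d$, define
$$r_{a,d}=\frac{1-\gamma}{q}\big(|\mathcal D|\,\mathbf 1\{a=d\}-1\big),\qquad\rho_a=1+\sum_dr_{a,d}\chi_d^*.$$
Then
$$\sum_{a\in\mathcal D}r_{a,d}=0,\qquad\sum_d|r_{a,d}|\le2. \tag{3}$$
Also, $\rho_a(x)=\gamma+(1-\gamma)|\mathcal D|\mathbf 1\{x=a\}$ for $x\in\mathcal D$, and $\rho_a(x)=1$ otherwise. In particular, $\rho_a\ge\gamma$.

Let $z=(z_{m+1},\dots,z_n)\in\mathcal D^{n-m}$. A *piece* $(i,d,t)$, with $m<i\le n$, is the string $\omega_t(d)$ placed on $(i-\ell_t,i]$. Its *weight* is $\lambda^tr_{z_i,d}$.

A *packing* $\pi$ is a set of pieces on disjoint intervals. Its weight $\mathrm{wt}_z(\pi)$ is the product of their weights. Its word $w(\pi)$ has $0$ at all uncovered positions. For $-\infty\le i\le j\le n$ with $j$ finite, define
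$$F_z^{(i,j]}=\sum_{\pi\text{ contained in }(i,j]}\mathrm{wt}_z(\pi)\,\chi^*_{w(\pi)}.$$
The empty packing contributes $1$. Write $\chi^*_{j,d,t}$ for the factor belonging to the piece $(j,d,t)$. Since $|\chi^*_{j,d,t}|\le q^{t+1}$ and $\lambda q<1$, the series converges absolutely and uniformly.

**Lemma 3.** For every value of $\mathbf X$, we have $F_z^{(i,j]}>0$, and its average over $z\in\mathcal D^{n-m}$ is $1$.

*Proof.* The pieces of a packing have distinct right ends, so the second claim follows from (3).

For the first claim, fix $i$ and $z$, and write $F_j=F_z^{(i,j]}$. We show by induction that $F_j\ge(\gamma/2)F_{j-1}>0$ for $j>i$. We have $F_j=1$ for $j\le\max\{i,m\}$. For larger $j$, separating the piece that ends at $j$, if there is one, gives
$$F_j=\rho_{z_j}(X_j)F_{j-1}+\sum_{\substack{t\ge1\\ j-\ell_t\ge i}}\sum_d\lambda^tr_{z_j,d}\,\chi^*_{j,d,t}\,F_{j-\ell_t}.$$
The induction hypothesis and $\ell_t\le t+1$ give $0<F_{j-\ell_t}\le(2/\gamma)^tF_{j-1}$. Since $2\lambda q/\gamma=\gamma/(8q)$, the double sum has absolute value at most
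$$2q\sum_{t\ge1}\Big(\frac{\gamma}{8q}\Big)^tF_{j-1}\le\frac\gamma2F_{j-1}.$$
Together with $\rho_{z_j}\ge\gamma$, this completes the induction. ∎

By Lemma 3, we can define random vectors $Z$ and $Z^\infty$, conditionally independent of $\mathbf Y$ given $\mathbf X$, by
$$\Pr\{Z=z\mid\mathbf X\}=|\mathcal D|^{m-n}F_z^{(0,n]},\qquad\Pr\{Z^\infty=z\mid\mathbf X\}=|\mathcal D|^{m-n}F_z^{(-\infty,n]}.$$
The first law depends only on $X^n$. Our encoder outputs $m$ nulls followed by $Z$. The vector $Z^\infty$ is used only in the analysis.

**Lemma 4.** $Z^\infty$ is independent of $\mathbf Y$.

*Proof.* By Lemma 2(i), it suffices to show that $\mathrm E[F_z^{(-\infty,n]}G]=0$ for every test product $G$. By (2),
$$\phi(w)\triangleq\mathrm E\big[F_z^{(-\infty,n]}\chi_w\big]=\sum_{\pi:\,w(\pi)=w}\mathrm{wt}_z(\pi).$$

Suppose first that $G$ contains only single tests. Then $G=\chi_w$, where $w$ has nonempty support, contains no seed, and has $0$ after every live letter. Since $\mathsf M$ does not halt, every piece either is a seed or contains a live letter followed by a non-null letter. Thus no packing has word $w$, and $\phi(w)=0$.

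Suppose next that $G$ contains a pair test $G_{p,v}$. Expand the other factors as a combination of functions $\chi_w$ with $w$ null on $\{p-1,p\}$. Let $w[u]$ be $w$ with the pair $u$ inserted in this window. It suffices to prove that
$$\phi(w[v])=\lambda\sum_{u:\,u\to v}\phi(w[u]). \tag{4}$$

Take a packing with word $w[u]$, where $u\to v$. The active letter of $u$ belongs to a piece $(i,d,t)$. Replace this piece by $(i,d,t+1)$. By Lemma 1, any newly occupied position held $0$, and hence was uncovered. We obtain a packing with word $w[v]$, and the weight is multiplied by $\lambda$.

Conversely, take a packing with word $w[v]$. The active letter of $v$ is not a seed, so it belongs to a piece $(i,d,t)$ with $t\ge1$. The type of this letter determines which neighbor took part in the step from $\omega_{t-1}(d)$ to $\omega_t(d)$. By the definition of a target, that step acted on $\{p-1,p\}$. Replacing the piece by $(i,d,t-1)$ therefore gives a packing with word $w[u]$ for some $u\to v$.

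The two operations are inverse to each other, which proves (4). ∎

**Cost.** By (2), $\mathrm E[F_z^{(0,n]}]=1$. Thus $F_z^{(0,n]}$ is the density of $X^n$ given $Z=z$, relative to the uniform law. For $m<i\le n$, only the empty packing and the single pieces $(i,d,0)$ contribute to its conditional expectation given $X_i$. This expectation is therefore $\rho_{z_i}(X_i)$, and
$$\Pr\{X_i=z_i\mid Z=z\}=\frac{\rho_{z_i}(z_i)}q\ge\frac{(1-\gamma)|\mathcal D|}q\ge1-\delta.$$
Hence the cost is at most $m/n+\delta$.

**Leakage.** A packing not contained in $(0,n]$ has a leftmost piece $(i,d,t)$ with $\ell_t>i>m$, so that $t\ge\tau(m)$. Its other pieces form an arbitrary packing in $(i,n]$. Thus
$$F_z^{(-\infty,n]}-F_z^{(0,n]}=\sum_{i=m+1}^n\ \sum_{t:\,\ell_t>i}\ \sum_d\lambda^tr_{z_i,d}\,\chi^*_{i,d,t}\,F_z^{(i,n]}.$$
By (3) and Lemma 3, the average over $z$ of the absolute value of this difference is at most
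$$2qn\sum_{t\ge\tau(m)}(\lambda q)^t\le4qn\,4^{-\tau(m)}.$$
We can therefore couple $Z$ and $Z^\infty$, given $\mathbf X$, so that $\beta\triangleq\Pr\{Z\ne Z^\infty\}\le2qn\,4^{-\tau(m)}$. Lemma 4, Fano's inequality and the bound $2\sqrt\beta$ on the binary entropy of $\beta$ give
$$I(Y^n;Z)\le H(Z\mid Z^\infty)\le(2+n\log q)\sqrt\beta\le Kn^22^{-\tau(m)}$$
for a suitable $K$. If $\tau(m)=\infty$, then $\beta=0$. This proves (b). ∎

### 4.3 Converse Part

We prove Theorem 4(a) and (c). Both follow from the next lemma.

**Lemma 5.** There is a constant $K\ge1$ with the following property. Let $1\le i\le n$, and suppose that $T$ satisfies one of these conditions:

(I) the strings $\omega_T(d)$ contain a halting head, and $\ell_T\le i$;

(II) $T=\tau(i)<\infty$.

Put $J=(i-\ell_T,i]\cap[1,n]$. Then every encoder satisfies
$$\Pr\{\hat X_i\ne X_i\}\ge\Gamma_{\min}-K^T\sqrt{I(Y_J;\hat X^n)}.$$

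*Proof.* For bounded functions $g$ of $\mathbf X$, define the seminorm
$$\|g\|_*=\mathrm E\big|\mathrm E[g\mid\hat X^n]\big|.$$
Let $G$ be a test product on $J$, and take $\psi$ from Lemma 2(ii). Then $\mathrm E[\psi]=0$. The Markov chain $\mathbf Y-\mathbf X-\hat X^n$ gives $\mathrm E[\psi\mid\hat X^n]=\kappa\,\mathrm E[G\mid\hat X^n]$. By Pinsker's inequality and $|J|\le T+1$,
$$\|G\|_*\le\Delta\triangleq K_0^{T+2}\sqrt{2I(Y_J;\hat X^n)}. \tag{5}$$
In particular, $\|\chi_a(X_i)\|_*\le\Delta$ for $a\notin\mathcal D$. We now bound $\|\chi_d(X_i)\|_*$ for a seed $d$.

*Step 1: predecessors.* Consider words with exactly one active letter, and call such a word *initial* if that letter is a seed. In a non-initial word $w$, the active letter forms a target $v$ with one specified neighbor. The *predecessors* of $w$ are the words obtained by replacing this $v$ by some $u$ with $u\to v$. There are at most $q^2$ of them. The function
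$$G_w\triangleq\chi_w-\lambda\sum_{w'\text{ a predecessor of }w}\chi_{w'} \tag{6}$$
is the product of one pair test and the single tests of the remaining passive letters.

Let $w^*$ be the word consisting of $\omega_T(d)$ on $(i-\ell_T,i]$. Its *ancestors* are the words obtained from it by taking predecessors zero or more times. Right sides of rules contain no null, so taking a predecessor never enlarges the support.

In case (II), $\ell_T=i+1$, and the last step enlarged the string. Thus position $0$ of $w^*$ holds a carrier or a head of type $\mathsf N$. Every ancestor reached in one or more steps is then null at position $0$.

Going backward, no tag is created, and a head moves only onto adjacent tape symbols. It therefore stays to the left of the tag at $i-1$ until (R2) is undone at $\{i-2,i-1\}$. From the resulting carrier, the only possible step is to undo (R1) at $\{i-1,i\}$.

Consequently, every initial ancestor has the seed $d$ at position $i$. Every non-initial ancestor $w$ has its active letter to the left of $i$, and $G_w$ is a test product on $J$.

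*Step 2: the initial ancestor is unique.* Suppose that an initial word $w$ leads to $w^*$ in $t$ steps. By Lemma 1, $w^*$ contains $\omega_t(d)$ on $(i-\ell_t,i]$, and $w$ is null on $(i-\ell_t,i-1]$.

In case (I), $\omega_t(d)$ contains a halting head, so $t=T$. In case (II), it contains the active letter at position $0$, so $\ell_t\ge\ell_T$. In both cases $(i-\ell_t,i]$ contains the support of $w^*$, and hence that of $w$. Thus $w$ consists of the seed $d$ alone.

*Step 3: expansion.* Starting from $w^*$, apply (6) repeatedly to all non-initial words. There are at most $q^{2t}$ backward paths of length $t$. Since $\lambda q^2\le1/2$ and $|\chi_w|\le1$, the remainder tends to zero uniformly. By Step 2, we obtain
$$\chi_{w^*}=\alpha\,\chi_d(X_i)+\sum_w\alpha_wG_w,$$
where $w$ ranges over the non-initial ancestors. Each coefficient is the sum of $\lambda^t$ over the backward paths to the corresponding word, where $t$ is the length of the path. Thus $\alpha_w\ge0$ and $\sum_w\alpha_w\le2$. The run of the machine is one such path, so $\alpha\ge\lambda^T$.

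In case (I), $w^*$ contains neither a seed nor a live letter. Hence $\chi_{w^*}$ is a test product on $J$, and $\|\chi_{w^*}\|_*\le\Delta$. In case (II), $\chi_{w^*}$ has a mean-zero factor depending only on $X_0$. Since $X_0$ is independent of $(X^n,\hat X^n)$, we have $\|\chi_{w^*}\|_*=0$. In both cases, (5) gives
$$\|\chi_d(X_i)\|_*\le3\lambda^{-T}\Delta.$$

Finally, $\mathbf 1\{x=0\}-1/q=-\sum_{a\ne0}\chi_a(x)$. Therefore
$$\Pr\{\hat X_i=X_i\}-\frac1q\le\sum_{a\in\mathcal X}\Big\|\mathbf 1\{X_i=a\}-\frac1q\Big\|_*\le2\sum_{a\ne0}\|\chi_a(X_i)\|_*\le6q\lambda^{-T}\Delta.$$
Since $T\ge1$, the lemma follows. ∎

For (c), apply case (II) to each $i\le m$, using $\tau(i)\le\tau(m)$ and $I(Y_J;\hat X^n)\le\epsilon$.

For (a), let $\omega_T(d)$ be the halting string and put $\ell=\ell_T$. Case (I) applies to $i\ge\ell$. For $i<\ell$ we have $\tau(i)<\infty$, so case (II) applies. Zero leakage therefore forces cost at least $\Gamma_{\min}$.

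For the weak criterion, split the intervals $(i-\ell,i]$, $\ell\le i\le n$, into $\ell$ families of disjoint intervals. Since $\mathbf Y$ is i.i.d.,
$$\sum_{i=\ell}^nI(Y_{i-\ell+1}^i;\hat X^n)\le\ell\,I(Y^n;\hat X^n).$$
By Lemma 5 and the Cauchy–Schwarz inequality, the cost is at least
$$\Gamma_{\min}-\frac\ell n-K^T\sqrt{\frac{\ell\,I(Y^n;\hat X^n)}n}.$$
Hence $C_{\rm a}(0)=\Gamma_{\min}$. This completes the proof of Theorem 4. ∎

**Remark 1.** For the source of Theorem 2, one unseen symbol is responsible for a linear number of overwrites. An encoder that also read $X_0$ could sample from the law of $Z^\infty$ given $X_0^n$. It would leak nothing about $Y^n$, because $Y^n$ depends on $\mathbf X$ only through $X_0^n$. If exact independence from all of $\mathbf Y$ is required, no finite number of extra symbols helps, by Lemma 5 applied to the longer block.

### 4.4 Proof of Theorem 1

Let $p>0$ be the least transition probability, and let $\Gamma^*$ be the infimum in the theorem. Clearly $C_{\rm a}(0)\le C_{\rm a}^*(\epsilon)\le C_{\rm a}^*(0)$. It remains to show that $\Gamma^*\le C_{\rm a}(0)$ and $C_{\rm a}^*(0)\le\Gamma^*$.

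**Converse part.** We use the standard random-shift argument. Take encoders with leakage $o(n)$ whose costs have limit superior $\Gamma$. Extend $\hat X^n$ to $\mathbb Z$ by a fixed symbol, and shift all three processes by an independent uniform element of $\{1,\dots,n\}$. Along a subsequence, the laws converge weakly to that of a stationary triple $(\mathbf X,\mathbf Y,\mathbf Z)$. Its first two components form the source, and $\mathrm E[c(X_0,Z_0)]\le\Gamma$.

Let $f$ and $g$ depend on finitely many coordinates, and put $\bar f(\mathbf X)=\mathrm E[f(\mathbf Y)\mid\mathbf X]$. Every shifted triple satisfies
$$\mathrm E[f(\mathbf Y)g(\mathbf X,\mathbf Z)]=\mathrm E[\bar f(\mathbf X)g(\mathbf X,\mathbf Z)].$$
The law of $\mathbf X$ is fixed, and $\bar f$ is an $L^1$ limit of functions of finitely many coordinates. Hence the identity passes to the limit, and $\mathbf Y-\mathbf X-\mathbf Z$.

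To prove independence, fix $k$ and $l$, and group the blocks $Y_{j+1}^{j+k}$ by $j$ modulo $k+l$. The mutual information between a block and the earlier blocks of its group is at most $I(S_0;S_{l+1})$. The chain rule within each group gives
$$\sum_{j=0}^{n-k}I(Y_{j+1}^{j+k};\hat X^n)\le(k+l)I(Y^n;\hat X^n)+nI(S_0;S_{l+1}).$$
Since $I(S_0;S_{l+1})\to0$ as $l\to\infty$, the left side is $o(n)$. Mutual information is continuous, and convex in the channel for a fixed input law. Thus $I(Y^k;Z^k)=0$ for every $k$. By stationarity, $\mathbf Z$ is independent of $\mathbf Y$, and so $\Gamma^*\le\Gamma$.

**Direct part.** Let $\mathbf Z$ satisfy the conditions of the theorem. Put $m=\lfloor\sqrt n\rfloor$ and $V=Z_{m+1}^{n-m}$. The encoder draws $\tilde V$ from $P_{V|X^n}$ and writes a fixed symbol at the other $2m$ positions. Its cost tends to $\mathrm E[c(X_0,Z_0)]$. Appendix A shows that
$$I(Y^n;V\mid X^n)\to0. \tag{7}$$

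To turn (7) into a bound on the leakage, we bound a likelihood ratio. Given $S^n$, the source outside $[1,n]$ consists of a backward chain started at $S_1$ and a forward chain started at $S_n$. Changing $y^n$ multiplies the probabilities of their first steps by at most $p^{-2}$ and $p^{-1}$, respectively. The law of $V$ given the source depends only on $\mathbf X$. It follows that
$$P_{V|X^n}(v|x^n)\le p^{-3}P_{V|X^nY^n}(v|x^n,y^n).$$

Average this over $x^n$ given $y^n$, and use the independence of $V$ and $Y^n$. We find that the ratio $L=P_{Y^n\tilde V}/(P_{Y^n}P_V)$ is at most $p^{-3}$. Also $P_{\tilde V}=P_V$. With expectations taken under $P_{Y^n}P_V=P_{Y^nV}$,
$$
\begin{aligned}
I(Y^n;\tilde V)&=\mathrm E[L\log L]\le\mathrm E[(L-1)^2]\le p^{-3}\,\mathrm E|L-1|\\
&\le p^{-3}\|P_{X^nY^n\tilde V}-P_{X^nY^nV}\|_1\le p^{-3}\sqrt{2I(Y^n;V\mid X^n)}.
\end{aligned}
$$
By (7), the leakage tends to zero. Hence $C_{\rm a}^*(0)\le\Gamma^*$. ∎

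## 5. Conclusion

For positive Markov sources, the weak and the strong independence criteria give the same erasure cost. The other conclusions in (1) fail even for sources whose transition matrix is nearly uniform. Exact independence can require overwriting almost every symbol, although a doubly exponentially small leakage allows almost every symbol to be kept. For rational sources, this order is best possible. The costs admit no algorithmic approximation with error below $1/2$ when the alphabets are part of the input.

We have not determined whether the uncomputability persists on fixed alphabets. Nor have we determined the best constant in the second exponent, which is $1$ in Theorem 2 and $\log_2|\mathcal X|$ in Theorem 3.

## Appendix A. Proof of (7)

Given $(X^n,Y_1,Y_n)$, the block $Y_2^{n-1}$ is independent of $\mathbf X$ by the Markov property. Together with $\mathbf Y-\mathbf X-V$, this gives $I(Y^n;V|X^n)=I(Y_1,Y_n;V|X^n)$. Fix $k$ and put $X'=X_{1-k}^{n+k}$. The chain rule and data processing give
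$$I(Y^n;V\mid X^n)\le I(X';V\mid X^n)+I(Y_1,Y_n;\mathbf X\mid X'). \tag{8}$$

**The first term.** We use an entropy argument of a kind familiar from the study of filter stability (see [12]). Let $h$ denote the entropy rate. Pinsker's formula [13] states that jointly stationary finite-valued processes satisfy
$$h(\mathbf X,\mathbf Z)=h(\mathbf X)+H(Z_0\mid Z_1^\infty,\mathbf X).$$
The process $(X_i,Z_{i+m})_i$ also has entropy rate $h(\mathbf X,\mathbf Z)$. By the chain rule and stationarity,
$$h(\mathbf X,\mathbf Z)=H(X_0\mid X_1^\infty,Z_{m+1}^\infty)+H(Z_0\mid Z_1^\infty,X_{-m}^\infty).$$
Letting $m\to\infty$ and comparing the two identities gives $H(X_0\mid X_1^\infty,Z_{m+1}^\infty)\to h(\mathbf X)$. Hence, for $0\le j<k$,
$$I(X_{-j};V\mid X_{1-j}^n)\le H(X_0\mid X_1^n)-H(X_0\mid X_1^\infty,Z_{m+1}^\infty)\to0.$$
Reversing time gives $I(X_{n+j};V\mid X_{1-k}^{n+j-1})\to0$ for $1\le j\le k$. The first term of (8) is the sum of these $2k$ quantities, so it tends to zero.

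**The second term.** By subadditivity of entropy and stationarity, this term is at most
$$2\big(H(Y_0\mid X_{-k}^k)-H(Y_0\mid\mathbf X)\big)+I(Y_1;Y_n\mid\mathbf X). \tag{9}$$
Condition on $X_a^b=x_a^b$, where $a\le1$ and $b\ge n$. Then $Y_a^b$ is a Markov chain. Its transition probability from $y'$ to $y$ at time $i$ is proportional to $P(x_{i+1},y|x_i,y')\,\zeta(y)$, where
$$\zeta(y)=\Pr\{X_{i+2}^b=x_{i+2}^b\mid S_{i+1}=(x_{i+1},y)\}.$$
Since $\min\zeta\ge p\max\zeta$, every such transition probability is at least $p^2$. By coupling, the conditional law of $(Y_1,Y_n)$ is within $2(1-p^2)^{n-1}$, in $\ell_1$ distance, of the product of its marginals. This bound is uniform in $a$, $b$ and $x_a^b$, so by martingale convergence it also holds given $\mathbf X$. Thus $I(Y_1;Y_n\mid\mathbf X)\to0$.

The first part of (9) tends to zero as $k\to\infty$. Letting $n\to\infty$ and then $k\to\infty$ in (8) proves (7). ∎
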